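# Towards the Limits of Robustness in Variational Autoencoders: The Largest Margin a Bottleneck Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the $r$-robustness margin of a Variational Autoencoder (VAE) can be. Existing theory bounds this margin from below for a given model, which leaves open how much could be gained from better certificates or better models. We prove a ceiling on the margin itself. Suppose that the data vary in $d$ directions and that the encoder is continuous, with $k$ latent dimensions. Then, whatever the decoder, a typical input is either reconstructed with error above $r$ or has margin $O(rk/d)$, up to a factor $\sqrt{\log(2\min\{k,d/k\})}$. Conversely, for every distribution on $\mathbb R^d$ we construct a VAE with margin $\Omega(rk/d)$. If a fraction $e^{-k}$ of inputs may fail, the bounds match up to universal constants. The ceiling comes from a new inequality for the fibers of continuous maps on the sphere. For this problem it improves polynomially on Gromov's waist inequality.

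## 1 Introduction

Variational Autoencoders (Kingma and Welling, 2014; Rezende et al., 2014) can be attacked: a small, well-chosen change to the input can produce an unrelated reconstruction (Tabacof et al., 2016; Kos et al., 2018). Camuto et al. (2021) made resistance to such attacks precise through a margin $R^r_{\mathcal X}(x)$. This is the radius within which an adversary cannot reliably move the reconstruction of $x$ by more than $r$. They bounded it from below, to first order, using the variance and Jacobian of the encoder. Barrett et al. (2022) then obtained rigorous bounds for Lipschitz-constrained networks.

These results suggest several ways to enlarge the margin, such as adding encoder noise, smoothing the networks, or sharpening the analysis. They do not say where such improvements must stop. Can an accurate VAE with a narrow bottleneck have a margin comparable to $r$? If not, how much margin does each latent dimension provide?

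We show that each latent dimension provides a margin of about $r/d$. Our upper bound concerns the true margin, so it limits every sound certificate. It assumes only that the encoder is continuous, with no restriction on Lipschitz constants, network size, or training objective.

It is well known that a continuous map to a lower dimension must confuse some distant inputs. However, those inputs can have arbitrarily small probability. For robustness, what matters is how close they must be to a *typical* input. The waist inequality shows that they lie within about $r\sqrt{k/d}$. We show that the right scale is $rk/d$.

To summarize, we contribute a ceiling on the margin of every VAE with a continuous Gaussian encoder (Theorem 1), a construction with margin of order $rk/d$ (Theorem 2), and the geometric inequality behind the ceiling (Theorem 3).

## 2 Background

### 2.1 VAEs and $r$-robustness

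A VAE on $\mathbb R^D$ with $k$ latents consists of an encoder $q(\cdot|x)=\mathcal N(\mu(x),\operatorname{diag}\sigma^2(x))$ on $\mathbb R^k$ and a Borel decoder $g:\mathbb R^k\to\mathbb R^D$. We call the encoder *continuous* if $\mu$ and $\sigma$ are, as holds for standard neural networks. We allow $\sigma=0$, so deterministic autoencoders are included. All norms are Euclidean.

The margin of Camuto et al. (2021) is

$$R^r_{\mathcal X}(x)=\sup\Big\{\rho\ge0:\ \Pr_{z\sim q(\cdot|y)}\big(\|g(z)-g(\mu(x))\|\le r\big)>\tfrac12\ \text{ whenever }\|y-x\|<\rho\Big\}.$$

Here the attack reaches both the mean and the variance, as in their experiments. Their analysis holds the variance at its clean value, which gives the same margin when $\sigma$ is constant. The leading term of their lower bound is

$$\frac{\min_i\sigma(x)_i\;\Phi^{-1}(p)}{\|J^\mu(x)\|_F},\tag{1}$$

where $p$ is the probability above at $y=x$ and $J^\mu$ is the Jacobian of $\mu$.

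### 2.2 Geometric Obstructions to Robustness

For classifiers, isoperimetry places typical inputs near a decision boundary (Fawzi et al., 2018). That argument does not transfer to autoencoders, whose failures can be confined near a set of high codimension that separates nothing.

Topological obstructions to autoencoding were discussed by Batson et al. (2021) and connected to adversarial examples by Badger (2023). For data on a closed $k$-manifold, Kvalheim and Sontag (2024) showed that an autoencoder with $k$ latents must err somewhere, yet can be accurate outside a set of arbitrarily small measure.

The closest quantitative tool we know is the waist inequality (Gromov, 2003; Klartag, 2017). Under a standard Gaussian, it gives every continuous map to $\mathbb R^K$ a fiber whose $O(\sqrt K)$-neighborhood has most of the mass. Applied at scale $r/\sqrt d$, this limits typical margins to order $r\sqrt{k/d}$. Linear maps show that the waist inequality is sharp, so a better bound needs a different argument.

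## 3 The Largest Attainable Margin

### 3.1 Margins of Faithful Reconstructions

A constant decoder has infinite margin. We therefore count a margin only where the clean reconstruction is accurate.

**Definition 3.1.** The *faithful margin* $\bar R^r(x)$ equals $R^r_{\mathcal X}(x)$ if $\|g(\mu(x))-x\|\le r$, and equals $0$ otherwise.

We also need to say in how many directions the data vary.

**Definition 3.2.** A distribution on $\mathbb R^D$ is *$(d,s)$-spread* if it is the law of $x_0+sA\xi$. Here $x_0$ is a random vector, $A$ is a random $D\times d$ matrix with orthonormal columns, and $\xi\sim\mathcal N(0,I_d)$ is independent of $(x_0,A)$.

Examples include any mixture of Gaussians whose covariances have $d$ eigenvalues at least $s^2$, and any distribution on $\mathbb R^d$ with added $\mathcal N(0,s^2I)$ noise.

### 3.2 A Ceiling for Continuous Encoders

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $x$ have a $(d,s)$-spread distribution, let $0<r\le cs\sqrt d$, and let $1\le k\le cd$. Every VAE with $k$ latents and a continuous encoder satisfies*

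$$\Pr\Big(\bar R^r(x)\ge C\,\frac{rk}{d}\sqrt{\log(2\min\{k,d/k\})}\Big)\le0.1,\tag{2}$$

$$\Pr\Big(\bar R^r(x)\ge C\,\frac{rk}{d}\Big)<1-e^{-k}.\tag{3}$$

The proof is in Appendix B. The condition on $r$ asks the model to resolve the $d$ directions to a fixed relative accuracy.

Gaussianity of the encoder is used only to count its parameters. If $q(\cdot|x)$ is any distribution determined by $K$ continuous real-valued functions of $x$, the theorem holds with $\lceil K/2\rceil$ in place of $k$.

Continuity is essential. Round $x$ to a grid with error at most $r/4$, number the grid points by integers, and transmit the number with very little noise. This discontinuous encoder has one latent and faithful margin at least $r/2$ everywhere.

### 3.3 Attaining the Ceiling

To make a continuous encoder robust, we let each latent record the cell of a random partition that contains a random projection of $x$. A latent becomes unreliable near the boundary of a cell. The projections are redundant, so the adversary must corrupt a constant fraction of the latents at once.

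**Theorem 2.** *There is a universal $c'>0$ with the following property. For every distribution on $\mathbb R^d$, every $r>0$ and every $1\le k\le d$, some VAE with $k$ latents, continuous $\mu$ and $g$, and constant $\sigma>0$ satisfies*

$$\Pr\Big(\bar R^r(x)\ge c'\,\frac{rk}{d}\Big)\ge1-e^{-3k}.$$

The proof is in Appendix C. To combine the two theorems, let $M(\gamma)$ be the supremum of those $\rho$ for which some VAE with $k$ latents and a continuous encoder has $\bar R^r(x)\ge\rho$ with probability at least $1-\gamma$.

**Corollary.** *For data on $\mathbb R^d$ satisfying the hypotheses of Theorem 1,*

$$M(e^{-k})=\Theta\Big(\frac{rk}{d}\Big).$$

*Moreover, for $e^{-3k}\le\gamma<0.9$,*

$$c'\,\frac{rk}d\le M(\gamma)\le C\,\frac{rk}d\sqrt{\log(2\min\{k,d/k\})}.$$

### 3.4 Characterizing the Obstruction

Two events of probability greater than one half must intersect. Hence, near inputs with a large faithful margin, points with the same encoder parameters must be close to each other. The next theorem limits how much of a sphere can have this property.

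Let $S$ be the unit sphere of $\mathbb R^d$ and $\nu$ its uniform probability measure. For $G\subseteq S$, write $G_\rho=\{x\in S:\operatorname{dist}(x,G)<\rho\}$.

**Theorem 3.** *Let $f:S\to\mathbb R^K$ be continuous, let $G\subseteq S$ be closed, and let $\rho>0$. Suppose that $\|y-y'\|\le1/20$ whenever $y,y'\in G_\rho$ and $f(y)=f(y')$. Then, for every integer $j$ with $4\le j\le d/(3200K)$,*

$$\nu(G)\le1-(1-2^{3-j})^{2K}+\Big(\frac{64K\sqrt j}{\rho d}\Big)^{4K}.$$

The proof, in Appendix A, has three steps.

1. We place in the sphere a product of $2K$ graphs, each with short edges and many cycles, but no cycle of small diameter. The cubes of this product have diameter $O(\sqrt{jK/d})$.
2. The cubes lying inside $G_\rho$ cannot support a top-dimensional cycle. A dimension count then shows that many cubes leave $G_\rho$.
3. After a random rotation, a 1-Lipschitz function typically varies over a cube by only $O(\sqrt{K/d})$ times that diameter bound.

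The two square roots multiply to give $K/d$.

Several ingredients are classical. The graphs come from the deletion method of Erdős (1959). The vanishing of cycles is a cup-product argument of Lusternik–Schnirelmann type, in the spirit of Gromov (2010). The last step uses Morrey's inequality, and its $\sqrt{K/d}$ factor parallels the random-subspace analysis of Fawzi et al. (2016). The partitions in Theorem 2 are those of Charikar et al. (1998).

## 4 Consequences for Certificates and Disentangled VAEs

**Certificates.** Under the hypotheses of Theorem 1, no valid refinement of (1) can exceed the ceiling on typical, faithfully reconstructed inputs. This remains true with complete knowledge of the decoder. The leading term (1) itself can exceed the ceiling: for $k=1$, the encoder of Theorem 2 has zero Jacobian on at least 95% of inputs. The higher-order terms therefore cannot be neglected in general.

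**Noise and disentangling.** Camuto et al. (2021) observed larger margins after increasing the encoder variance or the weight $\beta$ of a $\beta$-VAE. Theorem 1 covers every model obtained in these ways, while Theorem 2 holds with arbitrarily small noise. Such methods may help training find a robust model, but they cannot change the order of $M(e^{-k})$. A typical faithful margin proportional to $r$ requires $k=\Omega(d)$.

## 5 Conclusion

We have shown that a continuous bottleneck limits the $r$-robustness margin to about $rk/d$, and that this order can be attained. The result is sharp up to constants at failure probability $e^{-k}$. At constant failure probability and growing $k$, a factor $\sqrt{\log(2\min\{k,d/k\})}$ remains, and we do not know whether it is necessary. Our constants are far from optimized. The construction is an existence result, and we do not claim that maximizing the evidence lower bound finds it.

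## References

- Badger, B. L. (2023). Adversarial examples from dimensional invariance. arXiv:2304.06575.
- Barrett, B., Camuto, A., Willetts, M., and Rainforth, T. (2022). Certifiably robust variational autoencoders. *AISTATS*.
- Batson, J., Haaf, C. G., Kahn, Y., and Roberts, D. A. (2021). Topological obstructions to autoencoding. *JHEP*.
- Camuto, A., Willetts, M., Roberts, S., Holmes, C., and Rainforth, T. (2021). Towards a theoretical understanding of the robustness of variational autoencoders. *AISTATS*.
- Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Erdős, P. (1959). Graph theory and probability. *Canadian Journal of Mathematics*.
- Fawzi, A., Fawzi, H., and Fawzi, O. (2018). Adversarial vulnerability for any classifier. *NeurIPS*.
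- Fawzi, A., Moosavi-Dezfooli, S.-M., and Frossard, P. (2016). Robustness of classifiers: from adversarial to random noise. *NeurIPS*.
- Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *GAFA*.
- Gromov, M. (2010). Singularities, expanders and topology of maps, Part 2. *GAFA*.
- Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.
- Klartag, B. (2017). Convex geometry and waist inequalities. *GAFA*.
- Kos, J., Fischer, I., and Song, D. (2018). Adversarial examples for generative models. *IEEE Security and Privacy Workshops*.
- Kvalheim, M. D. and Sontag, E. D. (2024). Why should autoencoders work? *TMLR*.
- Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.
- Rezende, D. J., Mohamed, S., and Wierstra, D. (2014). Stochastic backpropagation and approximate inference in deep generative models. *ICML*.
- Tabacof, P., Tavares, J., and Valle, E. (2016). Adversarial images for variational autoencoders. arXiv:1612.00155.

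# Appendix

## A Fibers Near Large Subsets of the Sphere

Fix $d,K,j$ as in Theorem 3, and put $n=2K$ and $m=\lfloor d/n\rfloor$. Then $m\ge1600j$ and $n(m-j)\ge d/4$.

### A.1 A Graph with Short Edges and Only Large Cycles

**Lemma A.1.** *There are a finite simple graph $\Gamma=(V,E)$ and a map $\iota:V\to\{\pm1\}^m$ such that:*

1. *$|E|\ge2^{j-3}|V|>0$;*
2. *the images of adjacent vertices differ in at most $j$ coordinates;*
3. *every cycle has two vertices whose images differ in more than $m/32$ coordinates.*

*Proof.* Let $P$ be the transition matrix of simple random walk on $\{\pm1\}^m$. Put $N=2^j$ and $V=\{\pm1\}^m\times\{1,\dots,N\}$, and let $\iota$ be the projection to the first factor. Join distinct vertices $u,v$ independently with probability $2^{j-1}P^j(\iota u,\iota v)/N$. Property 2 holds, and the expected number of edges is at least $2^{j-2}(1-1/N)|V|$.

Call a cycle *small* if it violates property 3. Let $p_\ell$ be the probability that a walk of $j\ell$ steps ends at its start and is within Hamming distance $m/32$ of its start at every multiple of $j$. The expected number of small cycles of length $\ell$ is at most $2^m2^{(j-1)\ell}p_\ell$.

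Such a walk always stays within distance $m/32+j\le m/16$ of its start. In that region, a step decreases the distance with conditional probability at most $1/16$. Exactly half the steps must do so. A union bound over their positions gives

$$p_\ell\le2^{j\ell}16^{-j\ell/2}=2^{-j\ell}.$$

The expected number of small cycles of all lengths is therefore at most $2^m=|V|/N$. Delete an edge from each. The expected number of surviving edges is at least

$$\big(2^{j-2}-\tfrac14-2^{-j}\big)|V|\ge2^{j-3}|V|,$$

so some outcome has all three properties. ∎

Orient each edge, identify it with $[0,1]$, and extend $\iota$ linearly over it. The image of an edge has length at most $2\sqrt j$, and $m-j\le\|\iota(t)\|^2\le m$ for all $t\in\Gamma$. By property 3, the vertices mapped into any closed Euclidean ball of radius $\sqrt{m/32}$ induce a forest.

The product $\Gamma^n$ is a union of $|E|^n$ closed *cubes* $e_1\times\dots\times e_n$. For $t\in\Gamma^n$, write

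$$\iota^n(t)=(\iota(t_1),\dots,\iota(t_n))\in\mathbb R^{nm}\subseteq\mathbb R^d.$$

### A.2 Small Fibers Force Many Missing Cubes

**Lemma A.2.** *Let $W\subseteq\Gamma^n$ be a union of cubes, and let $\varphi:W\to\mathbb R^K$ be continuous. Suppose that $\varphi(t)=\varphi(t')$ implies $\|\iota^n(t)-\iota^n(t')\|<\sqrt{nm}/15$. Then at least a fraction $(1-2^{3-j})^n$ of all cubes are not contained in $W$.*

*Proof.* We may assume that $W$ is nonempty.

**Step 1: a low-rank approximation of $\iota^n$.** By compactness, there is $\varepsilon>0$ such that $\|\varphi(t)-\varphi(t')\|<3\varepsilon$ already implies $\|\iota^n(t)-\iota^n(t')\|<\sqrt{nm}/15$. By the Stone–Weierstrass theorem, there is a continuous $\psi:W\to\mathbb R^K$, polynomial on each cube, with $\|\psi-\varphi\|<\varepsilon$ everywhere.

Cover $\psi(W)$ by finitely many open balls $B(\psi(t^l),\varepsilon)$ with $t^l\in W$. Choose smooth functions $\lambda_l\ge0$ supported in these balls and summing to one on $\psi(W)$. Define

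$$F(t)=\sum_l\lambda_l(\psi(t))\,\iota^n(t^l).$$

Then $\|F-\iota^n\|<\sqrt{nm}/15$ on $W$. On each cube, the differential of every coordinate of $F$ lies pointwise in the span of $d\psi_1,\dots,d\psi_K$.

Write $F=(F_1,\dots,F_n)$ with $F_b\in\mathbb R^m$. Call the index $b$ *accurate at $t$* if $\|F_b(t)-\iota(t_b)\|\le\sqrt m/10$. At most $100n/225<K$ indices are inaccurate. Thus at least $K+1$ indices are accurate at every $t\in W$.

**Step 2: closed forms whose product vanishes.** Fix a cube $e=e_1\times\dots\times e_n$. Let $\alpha_b$ be the 1-form on $\Gamma$ that is the differential of the edge coordinate on $e_b$ and is zero on all other edges. We also regard it as a form on $\Gamma^n$, through the $b$-th factor.

For $y\in\mathbb R^m$, consider the forest induced by the vertices mapped within $\sqrt{m/32}$ of $y$. Since it has no cycles, there is a continuous function $u_{b,y}$ on $\Gamma$, linear on edges, with $du_{b,y}=\alpha_b$ on every edge of this forest.

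Take a locally finite smooth partition of unity $\{\kappa_y\}$ on $\mathbb R^m$, indexed by a discrete set of points $y$, with $\kappa_y$ supported in $B(y,\sqrt m/50)$. On $W$, define

$$v_b(t)=\sum_y\kappa_y(F_b(t))\,u_{b,y}(t_b),\qquad\omega_b=\alpha_b-dv_b.$$

Let $t$ be interior to a cube of $W$, and let $b$ be accurate at $t$. If $F_b(t)$ is in the support of $\kappa_y$, then both ends of the edge containing $t_b$ are mapped within

$$2\sqrt j+\frac{\sqrt m}{10}+\frac{\sqrt m}{50}\le0.17\sqrt m<\sqrt{m/32}$$

of $y$. Hence $du_{b,y}=\alpha_b$ on that edge. It follows that, at $t$,

$$\omega_b=-\sum_yu_{b,y}(t_b)\,d(\kappa_y\circ F_b)\in\operatorname{span}(d\psi_1,\dots,d\psi_K).$$

So at least $K+1$ of the covectors $\omega_b$ lie in a space of dimension at most $K$. Therefore

$$\omega_1\wedge\dots\wedge\omega_n=0\quad\text{on every cube of }W.\tag{4}$$

**Step 3: counting cycles.** Let $Z\subseteq\mathbb R^E$ be the cycle space of $\Gamma$, so that $\dim Z\ge|E|-|V|$. Each $\zeta\in Z^{\otimes n}$ is a real combination of oriented cubes with zero boundary. Suppose that its coefficients vanish on all cubes not contained in $W$.

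The forms $\alpha_b$ and $\omega_b$ are closed. Telescoping gives

$$\alpha_1\wedge\dots\wedge\alpha_n-\omega_1\wedge\dots\wedge\omega_n=d\theta,$$

where

$$\theta=\sum_b(-1)^{b-1}v_b\;\omega_1\wedge\dots\wedge\omega_{b-1}\wedge\alpha_{b+1}\wedge\dots\wedge\alpha_n.$$

The form $\theta$ is smooth on each closed cube of $W$. Its pullbacks to a shared face agree, because this holds for every $v_b$ and $\alpha_b$. Stokes' theorem gives $\int_\zeta d\theta=\int_{\partial\zeta}\theta=0$. By (4), the coefficient of $e$ in $\zeta$ is

$$\zeta_e=\int_\zeta\alpha_1\wedge\dots\wedge\alpha_n=0.$$

The cube $e$ was arbitrary, so $\zeta=0$. Restriction to the cubes not contained in $W$ is therefore injective on $Z^{\otimes n}$. Their number is at least

$$(\dim Z)^n\ge(|E|-|V|)^n\ge(1-2^{3-j})^n|E|^n.\qquad∎$$

### A.3 Lipschitz Functions on a Random Cube

Define $\pi:\Gamma^n\to S$ by $\pi(t)=\iota^n(t)/\|\iota^n(t)\|$. Let $O$ be a uniformly random orthogonal $d\times d$ matrix. We write $\operatorname{osc}$ for the maximum of a function minus its minimum.

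**Lemma A.3.** *For every 1-Lipschitz $h:S\to\mathbb R$ and every cube $e$,*

$$\mathbb E\Big[\big(\operatorname{osc}_{t\in e}h(O\pi(t))\big)^{2n}\Big]\le\Big(\frac{32n\sqrt j}{d}\Big)^{2n}.$$

*Proof.* Identify $e$ with $Q=[0,1]^n$ and put $u(t)=h(O\pi(t))$. The derivative of $\iota^n$ on $Q$ has orthogonal columns of length at most $2\sqrt j$, and $\|\iota^n\|\ge\sqrt d/2$. Thus $D\pi(t)$ has operator norm at most $4\sqrt{j/d}$. Its range lies in an $n$-dimensional subspace of $\pi(t)^\perp$.

Fix $t$. The point $O\pi(t)$ is uniform on $S$, so $h$ is almost surely differentiable there. Conditionally on this point, $O^{\mathsf T}\nabla h(O\pi(t))$ has length at most one and is rotation invariant in $\pi(t)^\perp$.

The squared length of the projection of a uniform unit vector of $\mathbb R^{d-1}$ onto an $n$-dimensional subspace is Beta distributed. Its $n$-th moment is

$$\prod_{i=0}^{n-1}\frac{n+2i}{d-1+2i}\le\Big(\frac{4n}d\Big)^n.$$

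By the chain rule and Fubini's theorem,

$$\mathbb E\int_Q\|\nabla u\|^{2n}\le\Big(\frac{8\sqrt{nj}}d\Big)^{2n}.\tag{5}$$

Next, integrate $\nabla u$ along segments starting from a point $t\in Q$. Hölder's inequality and a change of variables give

$$\Big|u(t)-\int_Qu\Big|\le\sqrt n\int_0^1\!\!\int_Q\|\nabla u(t+a(t'-t))\|\,dt'\,da\le\sqrt n\,\|\nabla u\|_{L^{2n}(Q)}\int_0^1a^{-1/2}\,da.$$

Hence $\operatorname{osc}u\le4\sqrt n\,\|\nabla u\|_{L^{2n}(Q)}$. Together with (5), this proves the lemma. ∎

### A.4 Proof of Theorem 3

Assume that $G$ is nonempty and put $h=\operatorname{dist}(\cdot,G)$. For each $O$, let $W_O$ be the union of the cubes $e$ with $O\pi(e)\subseteq G_\rho$. Let $\varphi(t)=f(O\pi(t))$.

Since $n(m-j)\le\|\iota^n\|^2\le nm$, we have $\|\iota^n-\sqrt{nm}\,\pi\|\le\sqrt{nm}/1600$. If $t,t'\in W_O$ and $\varphi(t)=\varphi(t')$, the hypothesis on $f$ therefore gives

$$\|\iota^n(t)-\iota^n(t')\|\le\Big(\frac1{20}+\frac1{800}\Big)\sqrt{nm}<\frac{\sqrt{nm}}{15}.$$

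So Lemma A.2 applies to $W_O$ for every $O$.

Choose a cube $e$ uniformly and independently of $O$, and let $t_e$ be its center. The point $O\pi(t_e)$ has law $\nu$. If it lies in $G$, then either $e\subseteq W_O$ or $h(O\pi(\cdot))$ oscillates by at least $\rho$ on $e$.

By Lemma A.2, the first event has probability at most $1-(1-2^{3-j})^n$. By Lemma A.3 and Markov's inequality, the second has probability at most $(32n\sqrt j/(\rho d))^{2n}$. Substituting $n=2K$ completes the proof. ∎

## B Ceiling on the Margin

*Proof of Theorem 1.* Put $K=2k$ and $f=(\mu,\sigma)$. For $0<\rho\le r$, let $H$ be the closure of $\{x:\bar R^r(x)\ge\rho\}$. We bound the probability of $H$.

**Small fibers.** Suppose that $y,y'$ are at distance less than $\rho$ from $H$ and that $f(y)=f(y')$. Choose $x,x'$ with faithful margins at least $\rho$ such that $\|y-x\|<\rho$ and $\|y'-x'\|<\rho$.

Under the common law $q(\cdot|y)=q(\cdot|y')$, each of the events

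$$\|g(z)-g(\mu(x))\|\le r,\qquad\|g(z)-g(\mu(x'))\|\le r$$

has probability greater than $1/2$. They intersect, so $\|g(\mu(x))-g(\mu(x'))\|\le2r$. Faithfulness then gives

$$\|y-y'\|\le4r+2\rho\le6r.\tag{6}$$

**Reduction to a sphere.** Take $c\le1/240$. By splitting $s\xi$ into two independent Gaussians and absorbing one into $x_0$, we may assume that $s=240r/\sqrt d$.

Conditionally on $(x_0,A,\|\xi\|)$, the input is uniform on a $(d-1)$-sphere of radius $s\|\xi\|$. By Chebyshev's inequality, this radius lies in $[120r,480r]$ with probability at least $1-4/d$. This is at least $0.99$ when $c$ is small, because $d\ge1/c$.

Fix such a sphere, rescale it to $S$, and let $G$ be the image of its intersection with $H$. We may assume that $G$ is nonempty. By (6), $G$ satisfies the hypothesis of Theorem 3 with neighborhood radius $\tau=\rho/(480r)$. We choose $\rho$ so that

$$\tau=\frac{256K\sqrt j}{d}.$$

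Each choice of $j$ below is $O(\log(2\min\{k,d/k\}))$. For sufficiently small $c$, the requirements $j\le d/(3200K)$ and $\rho\le r$ therefore hold.

**Proof of (3).** Take $j=6$. Theorem 3 gives

$$1-\nu(G)\ge(7/8)^{4k}-2^{-8k}\ge0.99\,(0.586)^k.$$

Averaging over spheres, $\Pr(x\notin H)\ge0.98\,(0.586)^k>e^{-k}$.

**Proof of (2).** It suffices to show that $\nu(G)\le0.05$ on each of the spheres above.

If $K^2\le d$, take $j=\lceil\log_2K\rceil+9$. Theorem 3 gives

$$\nu(G)\le2K\,2^{3-j}+2^{-4K}\le2^{-5}+2^{-8}<0.05.$$

If $K^2>d$, take $j=\lceil\log_2(d/K)\rceil+5$, so that $(1-2^{3-j})^{2K}\ge e^{-K^2/d}$. Let $h=\operatorname{dist}(\cdot,G)$. Applying Theorem 3 to the set $\{h\le\tau/2\}$, with radius $\tau/2$, gives

$$\nu(h>\tau/2)\ge e^{-K^2/d}-2^{-4K}\ge\tfrac12e^{-K^2/d}.\tag{7}$$

We now use Lévy's lemma (Matoušek, 2002, Theorem 14.3.2). For a 1-Lipschitz function $h$ on $S$ with median $h_0$, and for $0\le t\le1$, it bounds each of $\nu(h>h_0+t)$ and $\nu(h<h_0-t)$ by $2e^{-dt^2/2}$. At $t=\tau/4$, this bound is

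$$2e^{-2048jK^2/d}<\min\{0.05,\tfrac12e^{-K^2/d}\}.$$

Thus (7) forces $h_0>\tau/4$. Consequently $\nu(G)\le\nu(h<h_0-\tau/4)<0.05$. ∎

## C A VAE with Margin of Order $rk/d$

*Proof of Theorem 2.* In this appendix, put $m=\lceil100d/k\rceil\le101d/k$.

**Step 1: redundant projections.** We claim that there are matrices $A_1,\dots,A_k\in\mathbb R^{m\times d}$ such that every unit vector $v$ satisfies

$$\sum_i\|A_iv\|^2\le4k,\qquad\#\{i:\|A_iv\|\le1/4\}<k/2.\tag{8}$$

Take independent $\mathcal N(0,1/m)$ entries. A standard Gaussian $N\times d$ matrix has operator norm greater than $\sqrt N+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $N=km$ and $t=\sqrt{km}/2$ shows that the first property fails with probability at most $e^{-km/8}$.

For a fixed unit vector $v'$, the chi-squared Chernoff bound gives $\Pr(\|A_iv'\|\le1/2)\le e^{-m/4}$. The probability that this happens for at least $k/4$ indices is at most $2^ke^{-km/16}$. Take a $1/16$-net of the sphere with at most $33^d$ points. Since

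$$e^{-km/8}+33^d2^ke^{-km/16}<1,$$

some choice of matrices has the first property and has fewer than $k/4$ such indices at every net point.

If $\|v-v'\|\le1/16$, the first property shows that at most $k/4$ indices have $\|A_i(v-v')\|>1/4$. This gives the second property.

**Step 2: the encoder.** Let $T$ be a closed ball of data probability at least $1-\frac12e^{-3k}$. Set

$$r_0=\frac r{32},\qquad a=\frac{e^{-40}r_0}{4m},\qquad\rho=\frac a6.$$

Independently for each $i$, draw points $y_{i1},y_{i2},\dots$ uniformly from a ball containing the $2r_0$-neighborhood of $A_iT$. Stop when the closed balls $B(y_{il},r_0)$ cover $A_iT$. Almost surely this takes finitely many draws. Define

$$C_{il}=B(y_{il},r_0)\setminus\bigcup_{l'<l}B(y_{il'},r_0),\qquad w_{il}(x)=\operatorname{dist}(A_ix,\mathbb R^m\setminus C_{il}),$$

$$\mu_i(x)=\sum_l l\,\min\{1,w_{il}(x)/a\}.$$

The map $\mu$ is continuous. For each $i$ the cells $C_{il}$ are disjoint, so $w_{il}(x)\ge a$ implies $\mu_i(x)=l$. Call $i$ *reliable* at $x$ if $\max_lw_{il}(x)\ge a$, and *deep* if this maximum is at least $2a$.

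Fix $x\in T$. The first sampled point within $r_0+2a$ of $A_ix$ is uniform in that ball. If it is within $r_0-2a$, then $i$ is deep. Thus $i$ is deep with probability at least

$$\Big(\frac{r_0-2a}{r_0+2a}\Big)^m\ge1-\frac{4am}{r_0}=1-e^{-40}.$$

Let $G$ be the compact set of points of $T$ with at least $7k/8$ deep indices. By independence, each $x\in T$ lies outside $G$ with probability at most $2^ke^{-5k}\le\frac12e^{-3k}$. By Fubini's theorem, we can fix the sampled points so that $G$ has data probability at least $1-e^{-3k}$.

**Step 3: small fibers under attack.** Let $U$ be the closed $\rho$-neighborhood of $G$. By (8), a perturbation of norm at most $\rho$ moves at most $4k\rho^2/a^2=k/9$ of the projections by more than $a$. Every point of $U$ therefore has at least $3k/4$ reliable indices.

Suppose that $y,y'\in U$ and $\mu(y)=\mu(y')$. At least $k/2$ indices are reliable at both points. For each of them, $A_iy$ and $A_iy'$ lie in the same cell, so $\|A_i(y-y')\|\le2r_0$. The second part of (8) now gives

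$$\|y-y'\|<8r_0=r/4.$$

**Step 4: the decoder.** By compactness, there is $\varepsilon>0$ such that $y,y'\in U$ and $\|\mu(y)-\mu(y')\|<3\varepsilon$ imply $\|y-y'\|<r/4$.

Cover the closed $\varepsilon$-neighborhood of $\mu(U)$ by finitely many open balls $B(\mu(x_l),2\varepsilon)$ with $x_l\in U$. Choose continuous functions $\lambda_l\ge0$ supported in these balls and summing to one on that neighborhood. Set $g(z)=\sum_l\lambda_l(z)x_l$. Then

$$\|g(z)-y\|<r/4\quad\text{whenever }y\in U\text{ and }\|z-\mu(y)\|\le\varepsilon.\tag{9}$$

Choose any constant $\sigma>0$ small enough that the encoder noise has norm at most $\varepsilon$ with probability greater than $1/2$.

Let $x\in G$ and $\|y-x\|<\rho$. By (9), $\|g(\mu(x))-x\|<r/4$. With probability greater than $1/2$ over $z\sim q(\cdot|y)$, we also have

$$\|g(z)-g(\mu(x))\|<r/4+\rho+r/4<r.$$

Hence $\bar R^r(x)\ge\rho=e^{-40}r/(768m)\ge c'rk/d$ for every $x\in G$. ∎
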